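# Distribution-free density clustering via population minimum cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

SNG-DBSCAN speeds up DBSCAN by querying the similarity of only a random fraction $s$ of all pairs of points. It accepts any similarity function, but its statistical guarantees rely on Euclidean geometry. We develop a finite-sample theory for i.i.d. points from an arbitrary distribution, an arbitrary symmetric similarity with values in $[0,1]$, and independently sampled pairs. Its central quantity is a minimum cut $\kappa$ of the population, in which both vertices and edges may be removed. A cluster stays connected with high probability once $\kappa\ge C\log n$, for a universal constant $C$. Conversely, for $s\le1/2$, some two of its points, if placed in the sample, are separated in the cluster's subgraph with probability at least $e^{-6\kappa}/2$. We then replace connected components by highly connected subgraphs. Above a threshold of $O(\eta^{-7}\log n)$, the resulting hierarchy matches its population counterpart within a factor $1\pm\eta$, at all levels and on all points simultaneously. This needs no metric, dimension, smoothness or separation assumption. For a fixed accuracy and density level, it takes $O(n\log n)$ queries and $n\operatorname{polylog}n$ time.

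## 1 Introduction

DBSCAN [9] joins similar points by edges, keeps the points of high degree, and reports the connected components. Building the graph may take quadratically many similarity evaluations. Jiang, Jang and Łącki [13] proposed SNG-DBSCAN, which evaluates only a random subset of the pairs. They showed that $O(n\log n)$ queries recover thick, well-separated clusters in $\mathbb R^D$ at a fixed radius $\epsilon$. Their proof covers each cluster with small balls to bound the minimum cut of its neighborhood graph, and then applies Karger's edge sampling theorem [15].

Much of the appeal of their algorithm is that it never looks at coordinates. It can be run with an edit distance, a learned score or a human judge. The covering argument says nothing about a general similarity of this kind. We therefore ask: *for an arbitrary distribution and similarity, which clusters does the subsampled graph reveal, and at what sampling rate?*

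A first guess is to apply Karger's criterion to the expected number of edges across each split of the population. This fails. Consider two dissimilar groups of equal probability, each internally similar, together with a bridge of probability $1/n$ that is similar to everything. Any split between the groups is crossed by $\Omega(sn)$ edges in expectation. Yet with probability about $1/e$, no point lands in the bridge. There is also a second difficulty. The population has infinitely many cuts, with no bound on their VC dimension, and the sparsest cut of the sample depends on the data.

We handle the first difficulty by allowing a cut to remove vertices, at a price $b$ each. We handle the second by showing that a sparse cut of the sample can be replaced by one that is described by a single component of a much smaller sample. This gives three results, all with universal constants.

- **A min-cut theorem for populations (Theorem 1).** For a sufficiently large constant price, the sample retains the population minimum cut up to a factor $1+\eta$, provided that this cut is at least $C_\eta\log n$.
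- **A criterion for SNG-DBSCAN (Theorem 2).** For $s\le1/2$, the worst-case probability that two points of a cluster are separated in its subgraph lies between $e^{-6\kappa}/2$ and $n^Ce^{-c\kappa}$.
- **Recovery of a whole hierarchy (Theorem 3).** Above a logarithmic threshold, the highly connected subgraphs of the sample interleave with the highly connected subsets of the population, within a factor $1\pm\eta$.

The distribution and the similarity may vary with $n$, so shrinking radii and growing dimensions are covered. The population cut depends on $n$, $s$ and $b$. Section 5 bounds it for Euclidean clusters and identifies its limit for a fixed population.

## 2 Related Work

Statistical analyses of DBSCAN and its relatives [5, 12, 13, 20] work with a density on $\mathbb R^D$ or on a manifold, under thickness or smoothness conditions. Eldridge, Belkin and Wang [8] estimate a different cluster tree, defined by edge probabilities, for piecewise Lipschitz graphons. Our guarantees require only measurability.

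A second line of work samples from a fixed finite graph. Karger [15] treats edge connectivity. Censor-Hillel et al. [4] prove that a $J$-connected graph retains vertex connectivity $\Omega(p^2J)$ under vertex sampling at rate $p$, and $\Omega(pJ)$ under edge sampling, once these quantities are at least logarithmic. These bounds do not pass to a continuous population. If it is discretized into $N$ atoms, then $p=n/N$ and $p^2J\le n^2/N\to0$.

Two recent papers in this line are the closest to our proofs. Christoph, Hunter and Sudakov [6] reprove the vertex sampling theorem by thinning and sprinkling, and our Lemma 1 adapts their sprinkling and doubling argument. Belgi and Nutov [1] obtain the sharp constant for vertex connectivity under edge sampling. They compare two estimates for the event that a small random set avoids a sparse cut and predicts its sides. The proof of Theorem 1 has the same outline. In [1] the vertices are deterministic and the edges are independent. Here the vertices are random too, and the hypothesis concerns only the population.

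Connectivity of graphs with latent positions has been studied for a fixed kernel as $n\to\infty$ [7, 10, 11], and for soft geometric graphs [17]. Those results are sharper in their own settings, while ours hold uniformly over all kernels at every sample size.

Clustering by highly connected subgraphs goes back to Matula [16]. Recursive splitting along sparse cuts also underlies [2], and finite cuts that mix vertices and edges appear in [14].

## 3 Algorithm

Let $W(x,y)\in[0,1]$ be the probability that a query declares $x$ and $y$ similar. For DBSCAN, $W(x,y)=\mathbf 1\{|x-y|\le\epsilon\}$. We query each pair independently with probability $s$. This is the model of the sampling lemma in [13], whose pseudocode instead draws $\lceil sn\rceil$ partners for each point.

Fix an integer price $b\ge1$. The *cohesion* of a set $H$ of at least two vertices in a graph $G$ is
$$\operatorname{coh}_b(H)=\min\{\,b|U|+e_G(A,B)\ :\ H=A\sqcup U\sqcup B,\ A\neq\emptyset,\ B\ne\emptyset\,\},$$
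where $e_G(A,B)$ counts the edges between $A$ and $B$. Smaller sets have cohesion $0$. Cohesion $k$ implies minimum degree and edge connectivity at least $k$, and vertex connectivity at least $k/b$.

> **Algorithm 1: Cohesive SNG-DBSCAN**
>
> **Inputs:** $X_1,\dots,X_n$, sampling rate $s$, MinPts, price $b$, cohesion level $k$.
>
> 1. Query each pair independently with probability $s$. Let $G$ be the graph on $[n]$ formed by the pairs declared similar.
> 2. Let $V$ be the set of core points, that is, the vertices of degree at least MinPts.
> 3. **Return** the maximal sets $H\subseteq V$ with $\operatorname{coh}_b(H)\ge k$.

For $k=1$, the output consists of the core components of SNG-DBSCAN, apart from singletons. For larger $k$, clusters may overlap in a few points. Step 3 is carried out by repeatedly deleting vertices of degree below $k$ and splitting along cuts of cost below $k$.

**Proposition 1.** *If $b\ge4$ and $C\log n\le k\le sn$, where $C$ is universal, then with probability at least $1-1/n$ the output can be computed in time $O\big(sn^2\cdot(sn/k)^3\,k\log n\big)$.*

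## 4 Theoretical Analysis

Let $X_1,\dots,X_n$, with $n\ge4$, be i.i.d. from a distribution $\mathcal P$ on a measurable space $\mathcal X$. Let $W$ be symmetric and measurable, and put $K=sW$. Given the points, the edges of $G$ are independent with probabilities $K(X_i,X_j)$. All subsets of $\mathcal X$ below are measurable. The letters $C$ and $c$ denote positive universal constants.

Put $\mu=n\mathcal P$ and $I_S=\{i:X_i\in S\}$, and write
$$d(x,B)=\int_BK(x,z)\,d\mu(z),\qquad d(x)=d(x,\mathcal X),\qquad e(A,B)=\int_Ad(z,B)\,d\mu(z).$$
We use the same notation with functions in place of indicators, and write $\mu(f)=\int f\,d\mu$.

**Definition 1.** The *population minimum cut* of a nonempty set $S\subseteq\mathcal X$ is
$$\kappa_b(S)=\inf\{\,b\mu(U)+e(A,B)+d(x,B)+d(y,A)\ :\ x,y\in S,\ S=A\sqcup U\sqcup B\,\}.$$
The parts may be empty.

Think of $x$ as an extra point placed with $A$, and $y$ as an extra point placed with $B$. To separate them, we pay for the points that fall in $U$ and for the edges that cross. Taking $A=U=\emptyset$ shows that
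$$\kappa_b(S)\le d(x,S)\le\mu(S)\le n\qquad\text{for all }x\in S.\tag{1}$$

### 4.1 Preserving the Minimum Cut

For disjoint vertex sets $A,B$, let $\nu(A,B)$ be the largest number of $A$–$B$ edges that form a subgraph of maximum degree at most $b$. By the max-flow min-cut theorem,
$$\nu(A,B)=\min_Z\big\{b|Z|+e_G(A\setminus Z,B\setminus Z)\big\}.\tag{2}$$

The argument has three parts.

1. In any finite graph, some component of a small random subset has a neighborhood that is cheap to cut off (Lemma 1).
2. A split chosen independently of the sample is very unlikely to be cheaper than the population allows (Lemma 2).
3. Applying the first fact inside one side of a sparse cut produces a cheap split that belongs to a short list. The second fact rules out every split on the list (Theorem 1).

Let $m=\lceil24\log n\rceil$ and $0<\rho\le1/(2b)$. Give each vertex $v$ an independent time $\tau_v$. It equals $0$ with probability $\rho/2$, each of $1,\dots,m$ with probability $\rho/(2m)$, and $\infty$ otherwise. Let $T_i=\{v:\tau_v\le i\}$. We write $N[Q]$ for a set $Q$ together with its neighbors.

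**Lemma 1** (A component with a cheap neighborhood). *Let $H$ be a graph with $h\le n$ vertices. With probability at least $1-n^{-2}-e^{-\rho h/2}$, there are $i<m$ and a component $Q$ of $H[T_i]$ such that*
$$\nu\big(N[Q],\,V(H)\setminus N[Q]\big)<8m/\rho^2 .$$

**Lemma 2** (A fixed split). *Consider the sampled graph on $n'\le n$ i.i.d. points. Let $\alpha,\beta\ge0$ satisfy $\alpha+\beta\le1$. Given the points, and independently of the edges and of each other, put vertex $i$ in $A$ with probability $\alpha(X_i)$ and in $B$ with probability $\beta(X_i)$. Let $\nu=\nu(A,B)$.*

*(a) For every $\Lambda\ge1$,*
$$\Pr\Big(|\nu-\mathbb E\nu|\ge C\big(\sqrt{b\Lambda\,\mathbb E\nu}+b\Lambda\big)\Big)\le e^{-\Lambda}.$$

*(b) Suppose that $b\ge16$, $\alpha+\beta=\mathbf 1_S$, $\kappa_b(S)\ge t>0$ and $\mu(\alpha),\mu(\beta)\ge t/8$. Then*
$$\mathbb E\nu\ge\frac{n'(n'-1)}{n^2}\Big(1-\frac3{\sqrt b}\Big)(t-32).$$

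Together these give our main estimate.

**Theorem 1.** *There are universal constants $C_1,c>0$ such that the following holds. Let $0<\eta\le1$, $b\ge C_1\eta^{-2}$ and $k\ge C_1b^2\eta^{-3}\log n$. If $\kappa_b(S)\ge(1+\eta)k$, then*
$$\Pr\big(\operatorname{coh}_b(I_S)<k\big)\le\exp(-c\eta^2k/b).$$

### 4.2 Recovering Separated Clusters with Any Similarity

SNG-DBSCAN needs the points of each cluster to induce a connected graph. We measure the failure of this by
$$q(S)=\sup_{x,y\in S}\Pr\big(1\text{ and }2\text{ lie in different components of }G[I_S]\ \big|\ X_1=x,\ X_2=y\big).$$

**Theorem 2.** *Let $S$ be nonempty and let $\kappa=\kappa_1(S)$.*

*(a) If $\kappa\ge C\log n$, then $G[I_S]$ is $c\kappa$-vertex-connected with probability at least $1-e^{-c\kappa}$.*

*(b) We have $q(S)\le n^Ce^{-c\kappa}$. If $s\le1/2$, then also $q(S)\ge\frac12e^{-6\kappa}$.*

Thus $\kappa\ge C\log n$ is sufficient for a guarantee covering every pair of points of $S$, and for $s\le1/2$ it is necessary that $\kappa\to\infty$.

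**Corollary 1.** *Let $0<\eta,\delta<1$, and let $S_1,\dots,S_\ell$ be disjoint sets with $W=0$ between any two of them. Suppose that $d\ge(1+\eta)\mathrm{MinPts}$ on their union and $d\le(1-\eta)\mathrm{MinPts}$ almost everywhere outside it. Suppose also that*
$$\mathrm{MinPts}\ge C\eta^{-2}\log(n/\delta)\qquad\text{and}\qquad\min_j\kappa_1(S_j)\ge C\log(n/\delta).$$
*Then with probability at least $1-\delta$, the core components of SNG-DBSCAN are exactly $I_{S_1},\dots,I_{S_\ell}$.*

### 4.3 Recovering the Clusters at All Levels

We now drop the separation assumption. Call $S$ a *$(p,t)$-cluster* if $d\ge p$ on $S$ and $\kappa_b(S)\ge t$. This is the population version of the two conditions in Algorithm 1.

**Theorem 3.** *There is a universal constant $C$ such that the following holds for every $\mathcal P$, $W$ and $s$. Let $0<\eta\le1/2$, $0<\delta<1$, $b\ge C\eta^{-2}$ and $k_0=\lceil Cb^2\eta^{-3}\log(n/\delta)\rceil$. With probability at least $1-\delta$, simultaneously for all integers $\mathrm{MinPts},k\ge k_0$:*

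*(i) For every $\big((1+\eta)\mathrm{MinPts},(1+\eta)k\big)$-cluster $S$, the set $I_S$ is contained in one set returned by Algorithm 1.*

*(ii) Every set returned by Algorithm 1 is contained in $I_S$ for some $\big((1-\eta)\mathrm{MinPts},(1-\eta)k\big)$-cluster $S$. This cluster belongs to a list of at most $n$ sets that does not depend on the sample.*

**Remark 1** (Merge heights). Let $\widehat h_{ij}=\max\{\operatorname{coh}_b(H):H\ni i,j\}$ and $h_{ij}=\sup\{\kappa_b(S):S\ni X_i,X_j\}$. When $\mathrm{MinPts}=k$, the degree conditions hold automatically. So on the event of Theorem 3, $|\widehat h_{ij}-h_{ij}|\le\eta\widehat h_{ij}+2k_0$ for all pairs at once.

**Remark 2** (Cost). With $b=\lceil C\eta^{-2}\rceil$ and $\delta=1/n$, we have $k_0=O(\eta^{-7}\log n)$. To reach every level $k\ge\lambda sn$, it is enough to take $s=k_0/(\lambda n)$, assuming this is at most $1$. The expected number of queries is then $O(\eta^{-7}\lambda^{-1}n\log n)$. For fixed $\eta$ and $\lambda$, Proposition 1 gives running time $O(n\log^3n)$.

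**Remark 3** (The threshold is needed). If $W\equiv1$, then $\kappa_b(\mathcal X)=sn$. For $sn=\frac12\log n$ the graph has isolated vertices with high probability, so $k_0$ cannot be $o(\log n)$. Large degrees alone do not help when $k=1$. In the bridge example with $sn\gg\log n$ and $\mathrm{MinPts}\le sn/3$, the two groups merge with probability tending to $1-1/e$, so no deterministic clustering predicts the output.

## 5 Examples

This paper reports no experiments. We instead evaluate the population cut in two settings. The first is that of [13], whose density and thickness conditions imply the following hypothesis.

**Proposition 2.** *Let $\mathcal P$ have a density on $\mathbb R^D$ and let $W(x,y)=\mathbf 1\{|x-y|\le\epsilon\}$. Let $S$ be connected, with $\mathcal P(S\cap B(x,r))\ge ar^D$ for all $x\in S$ and $r\le\epsilon$. If $h:=na\epsilon^D\ge8\cdot4^D$, then*
$$\kappa_1(S)\ge\min\{sh/2,\ 2^{-D-2}h\}.$$

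Theorem 2 therefore gives connectivity at the rate $s=C\log n/h$ of [13], as soon as $h\ge C\max\{4^D,2^D\log n\}$.

The second setting is an arbitrary fixed population. Call $S$ *irreducible* if $\mathcal P(S)>0$ and $S$ cannot be split into two sets of positive probability with $W=0$ almost everywhere between them. Define its internal density as $\lambda(S)=\inf_{x\in S}\int_SW(x,z)\,d\mathcal P(z)$.

**Proposition 3.** *Fix $\mathcal P$, $W$ and a nonempty $S$. If $S$ is not irreducible, then $\kappa_b(S)=0$. If it is irreducible, then $\kappa_b(S)/(sn)\le\lambda(S)$, and $\kappa_b(S)/(sn)\to\lambda(S)$ as $n\to\infty$ and $s\to0$.*

Now run Algorithm 1 as in Remark 2, with $\mathrm{MinPts}=k=k_0$. With probability tending to one, every returned set lies in an irreducible set of internal density at least $(1-\eta)\lambda$. Likewise, the sample points of any fixed irreducible set of internal density above $(1+\eta)\lambda$ lie in a single returned set. This holds for every distribution and similarity, with $O(n\log n)$ queries.

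## 6 Conclusion

One population quantity controls whether the subsampled graph keeps a cluster connected, whatever the similarity. Above a logarithmic threshold, its priced version also determines the hierarchy of cohesive subgraphs to any fixed relative accuracy. We have not optimized the constants or the exponent of $\eta$, and the bounds are not meant as practical parameter settings. Finding the best dependence on $\eta$ remains open.

## Broader Impact

These results may help justify clustering with similarities that are expensive to evaluate. The guarantees are relative to the similarity supplied, so any bias in it carries over to the clusters.

## Appendix A: Proofs

We use Chernoff and Bernstein bounds for binomial variables without further comment. Given $X_i=x$, the number of neighbors of $i$ in $I_S$ is $\operatorname{Bin}(n-1,d(x,S)/n)$, whose mean lies in $[d(x,S)-1,\,d(x,S)]$. We begin with two elementary facts.

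**Lemma 3** (Rounding). *If $\alpha,\beta\ge0$, $\alpha+\beta\le\mathbf 1_S$ and $x,y\in S$, then*
$$b\mu(\mathbf 1_S-\alpha-\beta)+e(\alpha,\beta)+d(x,\beta)+d(y,\alpha)\ge\kappa_b(S).$$

*Proof.* Take $\theta$ uniform on $(0,1)$, and let $A=\{\alpha>\theta\}$ and $B=\{\beta>1-\theta\}$. These are disjoint subsets of $S$. A point $z$ lies in them with probabilities $\alpha(z)$ and $\beta(z)$. Moreover,
$$\Pr(z\in A,\ z'\in B)=(\alpha(z)+\beta(z')-1)_+\le\alpha(z)\beta(z').$$
Now average the cost in Definition 1 over $\theta$. ∎

**Lemma 4** (Cheap cuts have large sides). *Let $b,t\ge4$.*

*(a) In a graph of minimum degree at least $t$, a cut with $A,B\ne\emptyset$ and $b|U|+e_G(A,B)<t$ has $|A|,|B|>3t/4$.*

*(b) If $d(z,S)\ge t$ for all $z\in S$, a cut of cost below $t$ in Definition 1 has $\mu(A),\mu(B)\ge t/2$.*

*Proof.* Let $a$ and $u$ be the sizes, or the $\mu$-measures, of $A$ and $U$. In both cases $u<t/4$.

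In (a), the cost is at least $bu+a(t-u-a+1)=t+(b-1)u+(a-1)(t-u-a)$. This forces $a>t-u$.

In (b), $d(z,B)\ge t-u-a$ on $S$. So the cost is at least $bu+(1+a)(t-u-a)=t+(b-1)u+a(t-u-a-1)$. This forces $a>t-u-1\ge t/2$. The bounds for $B$ are symmetric. ∎

**Proof of Lemma 1.** Call the vertices of $T_0$ *seeds*. Call a set $Q$ *cheap* if it satisfies the inequality in the lemma. Fix a vertex $u$, condition on $u$ being a seed, and let $Q_i$ be its component in $H[T_i]$. Step $i+1$ is a *gain* if $Q_{i+1}$ has more seeds than $Q_i$. It is a *success* if it is a gain or if $Q_i$ is cheap.

Condition on $Q_i$ and on the times of its vertices, which determine all earlier steps. The only further information is that $\tau>i$ on $N[Q_i]\setminus Q_i$. The remaining times are still independent, and those outside $N[Q_i]$ keep their original law.

Suppose that $Q_i$ is not cheap. Then there is a set $F$ of at least $8m/\rho^2$ edges $xy$, of maximum degree at most $b$, with $x\in N[Q_i]\setminus Q_i$ and $y\notin N[Q_i]$. Let $Y$ count the edges of $F$ with $\tau_x=i+1$ and $\tau_y=0$. If $Y>0$, the step is a gain. The conditional probability $p$ that $\tau_x=i+1$ lies in $[\rho/(2m),\rho/m]$, so $\mathbb EY=|F|p\rho/2\ge2$. Separating pairs of edges according to whether they share an endpoint gives
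$$\mathbb EY^2\le(\mathbb EY)^2+(1+bp+b\rho/2)\,\mathbb EY\le(\mathbb EY)^2+2\,\mathbb EY.$$
Hence $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$.

The number of successes therefore dominates $\operatorname{Bin}(m,1/2)$. It exceeds $m/4>\log_2n$ except with probability $e^{-m/8}\le n^{-3}$. So, with the probability stated in the lemma, a seed exists and every seed has more than $\log_2n$ successes.

It remains to find a seed with few gains. Start with a component of $H[T_m]$ that contains a seed. For $i=m-1,\dots,0$, pass to a component of $H[T_i]$ inside the current one that has the smallest positive number of seeds. Let $u$ be a seed in the last component. Every gain for $u$ at least doubles its number of seeds, so $u$ has at most $\log_2n$ gains. One of its successes is therefore not a gain, and the corresponding $Q_i$ is cheap. ∎

**Proof of Lemma 2.** (a) We use Talagrand's convex distance inequality [19]. Let $\mathcal A,\mathcal B$ be events in a product space. Suppose that each $\omega\in\mathcal B$ has a nonzero weight vector $w\ge0$ with $\sum_{j:\omega_j\ne\omega'_j}w_j\ge\gamma\|w\|_2$ for all $\omega'\in\mathcal A$. Then $\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-\gamma^2/4}$.

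Our coordinates are the labelled points and one uniform variable for each pair, which decides the edge. Suppose that $\nu(\omega)=v\ge a+r$, and fix an optimal subgraph. Weight each point by its degree in this subgraph, and each of the subgraph's edges by $1$. Then $\|w\|_2^2\le2bv+v\le3bv$. If $\nu(\omega')\le a$, then at least $v-a$ of these edges are destroyed in $\omega'$, so the changed coordinates have weight at least $v-a$. Since $(v-a)/\sqrt v$ increases with $v$,
$$\Pr(\nu\le a)\Pr(\nu\ge a+r)\le\exp\Big(-\frac{r^2}{12b(a+r)}\Big)\qquad(a\ge0,\ r>0).$$
Taking $a$ or $a+r$ to be a median $v_0$ bounds both tails around $v_0$. Integrating these bounds gives $|\mathbb E\nu-v_0|\le C(\sqrt{bv_0}+b)$. Since $v_0\le2\mathbb E\nu$, part (a) follows.

(b) We first bound the cost of covering the split, then pass to a flow by duality, and finally sample the flow.

*Covers.* For $Z_A,Z_B\subseteq S$, put $\alpha'=\alpha\mathbf 1_{S\setminus Z_A}$ and $\beta'=\beta\mathbf 1_{S\setminus Z_B}$. We claim that
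$$b\mu(\alpha-\alpha')+b\mu(\beta-\beta')+e(\alpha',\beta')\ge t-32.\tag{3}$$
We may assume that the left side is below $t$. Then $\mu(\alpha')\ge t/8-t/b\ge t/16$, so some $x\in S$ has $d(x,\beta')\le e(\alpha',\beta')/\mu(\alpha')\le16$. Similarly, some $y\in S$ has $d(y,\alpha')\le16$. Lemma 3 now gives (3).

*Duality.* For $f,g:S\to[0,1]$ and $\psi:S^2\to[0,1]$, define
$$\Phi(\psi;f,g)=b\mu(\alpha f)+b\mu(\beta g)+\iint\psi(z,z')K(z,z')\alpha(z)\beta(z')\big(1-f(z)-g(z')\big)\,d\mu\,d\mu.$$
Average (3) over $Z_A=\{f>\theta\}$ and $Z_B=\{g\ge1-\theta\}$, with $\theta$ uniform on $(0,1)$. A pair $(z,z')$ is uncovered with probability $(1-f(z)-g(z'))_+$. Hence $\max_\psi\Phi\ge t-32$ for every $f,g$.

The two domains are convex and weakly compact in $L^2$, and $\Phi$ is affine and weakly continuous in each of $\psi$ and $(f,g)$. Under these conditions, the minimax theorem [18] lets us exchange the maximum and the minimum. So a single $\psi$ satisfies $\Phi(\psi;f,g)\ge t-32$ for all $f,g$.

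Define its value and its loads by
$$V=\iint\psi K\alpha\beta\,d\mu\,d\mu,\qquad r(z)=\int\psi K\beta\,d\mu(z'),\qquad r'(z')=\int\psi K\alpha\,d\mu(z).$$
The choice $f=\mathbf 1\{r>b\}$, $g=\mathbf 1\{r'>b\}$ gives
$$V-\mu\big(\alpha(r-b)_+\big)-\mu\big(\beta(r'-b)_+\big)\ge t-32.$$
Multiply $\psi$ by $\min\{1,b/r(z)\}\min\{1,b/r'(z')\}$. This lowers $V$ by at most the two subtracted terms. We may therefore assume that $V\ge t-32$ and $r,r'\le b$.

*Sampling.* Keep each edge from $i\in A$ to $j\in B$ independently with probability $\psi(X_i,X_j)$. The expected number kept is $n'(n'-1)V/n^2$. Given a vertex's point and label, its kept degree $D$ is binomial with some mean $a\le b$.

If $a\ge b/2$, then $\mathbb E(D-b)_+\le\sqrt a\le a\sqrt{2/b}$. If $a<b/2$, then $(D-b)_+\le(D-a)^2/(4(b-a))$ gives $\mathbb E(D-b)_+\le a/(2b)$. Delete $(D-b)_+$ kept edges at every vertex. In expectation this removes at most a fraction $2\sqrt{2/b}\le3/\sqrt b$ of them, and it leaves maximum degree at most $b$. ∎

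**Proof of Theorem 1.** Put $t=(1+\eta)k$, so that $n\ge t$ by (1). Except with probability $e^{-k}+ne^{-c\eta^2k}$, the graph $G[I_S]$ is nonempty and has minimum degree at least $k$. Let $\mathcal E$ be the event that this holds and $\operatorname{coh}_b(I_S)<k$. It is enough to bound $\Pr(\mathcal E)$.

Set $\rho=\eta/(100b)$. For large $C_1$ we have $8m/\rho^2\le\eta k/10$. Draw times on $[n]$ independently of everything else, and let $T=T_m$. A *candidate* is a component $Q$ of $G[T_i\cap I_S]$ for some $i<m$. It splits $I_S\setminus T$ into the set $A_Q$ of vertices with a neighbor in $Q$, and the remainder $B_Q$. Let $\mathcal F$ be the event that some candidate satisfies
$$\nu(A_Q,B_Q)\le(1+\eta/5)k\qquad\text{and}\qquad|B_Q|\ge k/2.\tag{4}$$

*Lower bound on $\Pr(\mathcal F)$.* Fix points and edges for which $\mathcal E$ holds, and fix a cut $I_S=A\sqcup U\sqcup B$ of cost below $k$. By Lemma 4, $|A|,|B|>3k/4$. Let $R$ be the set of vertices of $B$ with a neighbor in $T\cap A$. Then $\mathbb E|R|\le\rho\,e_G(A,B)\le\rho k$.

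Apply Lemma 1 to $G[A]$, and Markov's inequality to $|R|$. With probability at least $0.8$ over the times in $A$, both of the following hold:

- Some component $Q$ of some $G[T_i\cap A]$, with $i<m$, has $\nu(A',A\setminus A')\le\eta k/10$, where $A'=N[Q]\cap A$.
- We have $|R|\le10\rho k=\eta k/(10b)$.

Fix such times. The set $T$ misses $U\cup R$ with probability $(1-\rho)^{|U|+|R|}\ge e^{-3\rho k/b}$. Given this, Markov's inequality shows that $|T\cap B|\le|B|/10$ with probability at least $0.9$.

Suppose that all these events occur. No vertex of $T\cap(U\cup B)$ is adjacent to $Q$, so $Q$ is a candidate. Also $|B_Q|\ge0.9|B|-|R|\ge k/2$.

Let $Z$ attain the minimum in (2) for the pair $(A',A\setminus A')$. After $U\cup R\cup Z$ is removed, what remains of $A_Q$ lies in $A'$, and what remains of $B_Q$ lies in $B\cup(A\setminus A')$. By (2),
$$\nu(A_Q,B_Q)\le b|U|+e_G(A,B)+b|R|+\nu(A',A\setminus A')\le(1+\eta/5)k.$$
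So (4) holds, and
$$\Pr(\mathcal F)\ge\tfrac12e^{-3\rho k/b}\Pr(\mathcal E).\tag{5}$$

*Upper bound on $\Pr(\mathcal F)$.* We have $\Pr(|T|>2\rho n)\le e^{-\rho n/3}\le e^{-\eta k/(300b)}$. Condition on times with $|T|\le2\rho n$, on the points indexed by $T$, and on $G[T]$. This fixes the candidates, of which there are at most $nm$.

Fix a candidate $Q$. The other $n'=n-|T|$ points are still i.i.d. Their membership in $A_Q$ or $B_Q$ is decided by their positions and their edges to $T$. So we are in the setting of Lemma 2, with
$$\alpha(z)=\mathbf 1_S(z)\Big(1-\prod_{j\in Q}\big(1-K(z,X_j)\big)\Big),\qquad\beta=\mathbf 1_S-\alpha.$$
For any $j\in Q$, inequality (1) gives $\mu(\alpha)\ge d(X_j,S)\ge t$.

If $\mu(\beta)<k/4$, then $\Pr(|B_Q|\ge k/2)\le e^{-k/12}$. Otherwise $\mu(\beta)\ge t/8$, and for large $C_1$ Lemma 2(b) gives
$$\mathbb E\nu(A_Q,B_Q)\ge(1-4\rho-1/n)(1-3/\sqrt b)(t-32)\ge(1+\eta/2)k.$$
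In this case (4) requires $\nu$ to fall below its mean by at least $(\eta/5)\mathbb E\nu$. By Lemma 2(a), this has probability at most $e^{-c'\eta^2k/b}$, for a universal $c'\le1/300$. Therefore
$$\Pr(\mathcal F)\le(nm+1)e^{-c'\eta^2k/b}.\tag{6}$$

For large $C_1$ we have $3\rho\le c'\eta^2/2$. Then (5) and (6) give $\Pr(\mathcal E)\le2(nm+1)e^{-c'\eta^2k/(2b)}$. The polynomial factors are absorbed because $\eta^2k/b\ge C_1\log n$. ∎

**Proof of Theorem 2.** (a) Since $\kappa_b\ge\kappa_1$, we may apply Theorem 1 with $\eta=1$, $b=\lceil C_1\rceil$ and $k=\kappa/2$.

(b) The upper bound is trivial unless $\kappa$ exceeds a large multiple of $\log n$. In that case apply (a) to the points $3,\dots,n$, whose population cut is at least $\kappa/4$. By (1), each of the vertices $1$ and $2$ has a neighbor among those in $S$, except with probability $e^{-\kappa/2}$.

For the lower bound, first suppose that $\kappa\ge n/8$. Vertex $1$ is isolated with probability at least $2^{-n}\ge e^{-6\kappa}$.

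Otherwise, take $x,y,A,U,B$ of cost $\kappa'\le n/8$, and set $X_1=x$, $X_2=y$. Call a vertex $i\ge3$ *bad* if $X_i\in U$, or if $X_i\in B$ and $i$ is adjacent to $1$, or if $X_i\in A$ and $i$ is adjacent to $2$. Call a pair of vertices $i,j\ge3$ *bad* if it is an edge between $A$ and $B$. The probabilities of these two events are
$$u=\frac{\mu(U)+d(x,B)+d(y,A)}n\qquad\text{and}\qquad w=\frac{2e(A,B)}{n^2}.$$

Let $p_j$ be the probability that $j$ given vertices contain no bad vertex or pair. Whether a pair is bad is independent of the configuration on the other vertices. So $p_1=1-u$, and for $j\ge1$,
$$p_j-p_{j+1}\le up_j+jwp_{j-1}.$$
Since $u+2nw\le4\kappa'/n\le1/2$, induction gives $p_{j+1}\ge(1-4\kappa'/n)p_j\ge p_j/2$. Hence $p_{n-2}\ge(1-4\kappa'/n)^n\ge e^{-6\kappa'}$.

Independently, the edge $\{1,2\}$ is absent with probability at least $1/2$. If it is absent and nothing is bad, then $1$ and $2$ are separated in $G[I_S]$. Let $\kappa'\downarrow\kappa$. ∎

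**Proof of Corollary 1.** By concentration of the degrees, the core points are exactly $\bigcup_jI_{S_j}$, except with probability $\delta/2$. No edge joins two of these sets. By (1) we have $\ell\le n$, so Theorem 2(a) makes all of them connected, except with probability $\delta/2$. ∎

For Theorem 3 we decompose the population. Given $t$ and $S$, put $S^0=S$ and $S^{j+1}=\{z\in S^j:d(z,S^j)\ge t\}$, and let $S^\circ=\bigcap_jS^j$. By dominated convergence, $d(z,S^\circ)\ge t$ for all $z\in S^\circ$.

**Lemma 5** (Decomposition). *Let $b,t\ge4$ and $S_0\subseteq\mathcal X$. There is a binary tree of sets, with root $S_0$ and at most $n$ leaves, having the following properties.*

*(a) At a leaf $S$, either $S^\circ=\emptyset$ or $\kappa_b(S^\circ)\ge t$.*

*(b) At an internal node $S$, there is a partition $S^\circ=A\sqcup U\sqcup B$, and the children are $A\cup U$ and $B\cup U$. Moreover $b\mu(U)+e(A,B)<t$, with $d(z,B)<b$ on $A$ and $d(z,A)<b$ on $B$.*

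*(c) Every $S^*\subseteq S_0$ with $\kappa_b(S^*)\ge t+2b$ lies in $S^\circ$ for some leaf $S$.*

*Proof.* If a node fails (a), choose a cut of $S^\circ$ of cost below $t$. Move $\{z\in A:d(z,B)\ge b\}$ into $U$, and then do the same for $B$. Neither move raises the cost, so (b) holds.

By Lemma 4, $\mu(A),\mu(B)\ge t/2$. Each child thus has measure at least $t/2$ less than its parent, and the construction ends. Since $\mu(U)<t/4$, the values of $\mu-t/4$ at the two children sum to at most its value at the parent. This value is at least $t/4\ge1$ at every node other than the root. So there are at most $n$ leaves.

For (c), suppose that $S^*\subseteq S$. By (1) and induction on $j$, we have $S^*\subseteq S^\circ$. If $S^*$ contained both some $x\in A$ and some $y\in B$, restricting the partition to $S^*$ would give $\kappa_b(S^*)<t+2b$. So $S^*$ lies in a child, and we continue down the tree. ∎

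**Proof of Theorem 3.** Both claims are vacuous if MinPts or $k$ exceeds $n$. Fix one of the at most $n^2$ remaining parameter pairs. We will use $O(n^2)$ events, each failing with probability at most $e^{-c\eta^2k_0/b}$. For large $C$, a union bound over all these events and all parameter pairs completes the proof.

(i) Apply Lemma 5 to $S_0=\{d\ge(1+\eta)\mathrm{MinPts}\}$ with $t=(1+\eta/2)k$. By concentration, every vertex of $I_{S_0}$ is a core point. By Theorem 1, $\operatorname{coh}_b(I_{S^\circ})\ge k$ at every leaf with $S^\circ\ne\emptyset$. Each such $I_{S^\circ}$ therefore lies in a returned set. Since $2b\le\eta k/2$, Lemma 5(c) places every cluster in (i) inside one of these sets $S^\circ$.

(ii) Apply Lemma 5 to $S_0=\{d\ge(1-\eta)\mathrm{MinPts}\}$ with $t=(1-\eta)k$. The tree is deterministic, so we may assume the following events.

1. Every core point belongs to $I_{S_0}$.
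2. At every node $S$, each vertex $i$ with $X_i\in S^j\setminus S^{j+1}$ has fewer than $k$ neighbors in $I_{S^j}$. Here $j$ is determined by $X_i$, and $d(X_i,S^j)<t$.
3. At every internal node, each vertex of $I_A$ has fewer than $k/2$ neighbors in $I_B$, and vice versa. The corresponding means are below $b\le k/4$.
4. At every internal node, $b|I_U|+\nu(I_A,I_B)<k$. Indeed, Bernstein's inequality gives $b|I_U|\le b\mu(U)+\eta k/2$. Since $\mathbb E\nu\le e(A,B)<k$, Lemma 2(a) gives $\nu\le e(A,B)+\eta k/2$.

Let $H$ be a returned set. It has minimum degree at least $k$, and it lies in $I_{S_0}$. Suppose that $H\subseteq I_S$ for a node $S$. By event 2 and induction on $j$, we have $H\subseteq I_{S^j}$ for all $j$. Hence $H\subseteq I_{S^\circ}$.

If $S$ is internal, let $Z$ attain the minimum in (2) for $(I_A,I_B)$. By event 4 and the cohesion of $H$, the set $H$ cannot meet both $I_A\setminus Z$ and $I_B\setminus Z$. Say that it misses the first. A vertex of $H\cap I_A$ would then have all its $H$-neighbors in $I_U\cup Z\cup I_B$. By events 3 and 4, it would have fewer than $k/b+k/2<k$ of them. So $H\subseteq I_{B\cup U}$.

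Descending the tree, we reach a leaf with $H\subseteq I_{S^\circ}$. By Lemma 5(a), $S^\circ$ is the required cluster. ∎

**Proof of Proposition 1.** Starting from $V$, delete vertices of degree below $k$ until none remain. If the resulting set has a cut of cost below $k$, recurse on $A\cup U$ and $B\cup U$. Otherwise output it, if it is nonempty. A set of cohesion at least $k$ survives the deletions and lies in one child at every split. Two outputs share fewer than $k/4$ vertices, and each has more than $k$. So the outputs are exactly the maximal sets.

With probability $1-O(n^{-2})$, at most $sn^2$ pairs are queried, and no set of $a\le k/(15s)$ vertices spans $ka/4$ queried pairs. Indeed, for each $a\ge1$ the latter event has probability at most $n^a(2eas/k)^{ka/4}\le(ne^{-k/4})^a$.

A side $A$ of a cheap cut has more than $3k/4$ vertices by Lemma 4. It spans at least $(k|A|-|U||A|-k)/2\ge k|A|/4$ edges. So both sides have size at least $\sigma=\max\{3k/4,k/(15s)\}$. The counting argument of Lemma 5, applied to $|H|-k/4$, bounds the number of recursive calls by $O(n/\sigma)=O(sn/k)$.

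In each call, draw $O((n/\sigma)^2\log n)$ random pairs of vertices. If a cheap cut exists, one of these pairs lies across it except with probability $n^{-4}$. For each pair, run at most $k$ flow augmentations, with capacity $1$ on edges and capacity $b$ on the other vertices. This takes $O(ksn^2)$ time and finds a cut of cost below $k$ between the pair if there is one. Multiplying these bounds gives the result. ∎

**Proof of Proposition 2.** Put $h_0=2^{-D}h$, so that $sh_0^2/16\ge sh/2$. Suppose that some cut has cost below $\min\{sh/2,h_0/4\}$.

For $z\in S$, the set $D_z=S\cap B(z,\epsilon/2)$ has $\mu(D_z)\ge h_0$, and any two of its points are similar. Thus $s\,\mu(A\cap D_z)\mu(B\cap D_z)<sh_0^2/16$. One of these two measures is therefore below $h_0/4$. Since $\mu(U)<h_0/4$, the other exceeds $h_0/2$. Both are continuous in $z$ and $S$ is connected, so the same one is larger for every $z$. By symmetry, say that it is the one for $B$.

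Then $d(z,B)\ge sh_0/2$ on $S$. So $\mu(A)\le2e(A,B)/(sh_0)\le h_0/8$. It follows that $d(x,B)\ge s(h-h_0/4-h_0/8)\ge sh/2$, a contradiction. ∎

**Proof of Proposition 3.** If $\mathcal P(S)=0$, then (1) gives $\kappa_b(S)=0$. If $S$ splits into sets $A,B$ of positive probability with $e(A,B)=0$, then almost every choice of $x\in A$ and $y\in B$ gives cost zero.

Now let $S$ be irreducible. The upper bound is (1), so we may assume that $\lambda(S)>0$. We use a standard compactness argument (compare [3]). Take any sequence of cuts whose costs are $O(sn)$. Since $s\to0$ and $n\to\infty$, we have $\mathcal P(U)\to0$ and $\iint_{A\times B}W\,d\mathcal P\,d\mathcal P\to0$.

Along a subsequence, $\mathbf 1_A\to\alpha$ and $\mathbf 1_B\to\mathbf 1_S-\alpha$ weakly in $L^2(\mathcal P)$. The integral operator of $W$ is compact, so
$$\iint_{S\times S}W(z,z')\,\alpha(z)\big(1-\alpha(z')\big)\,d\mathcal P\,d\mathcal P=0.$$
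By symmetry, $W$ vanishes almost everywhere on $\{0<\alpha<1\}\times S$. Since $\lambda(S)>0$, the function $\alpha$ is almost everywhere an indicator. By irreducibility it equals $0$ or $\mathbf 1_S$.

In the first case $\mathcal P(A)\to0$, and so $d(x,B)\ge(\lambda(S)-o(1))sn$. In the second case the same bound holds for $d(y,A)$. Every subsequence has a further subsequence of this kind, which proves the limit. ∎
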